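# Regret Distribution in Stochastic Bandits: The Achievable Region of Tail Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simchi-Levi, Zheng and Zhu found the order of the best regret tail exponent compatible with given bounds on expected regret. We characterize which regret tails are achievable at all, with exact leading constants, when a separate requirement may be set for every instance, threshold and horizon. For two arms the answer is one explicit inequality between pairs of instances. For $K$ arms, a geometric condition characterizes the tails of the regret from each arm, and a game with logarithmically many rounds characterizes the tails of the total regret. The first two criteria lose nothing in the threshold. They lose $O(\sqrt{K\ln\ln T})$ in the square root of the exponent, and this dependence on $T$ is unavoidable. We also find the exact constants in the trade-off among worst-case regret, instance-dependent regret and tail risk, for known and unknown horizons.

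## 1. Introduction

A policy for the stochastic multi-armed bandit is usually judged by its expected regret. This can hide a serious risk: policies optimized for expectation have heavy regret tails (Fan and Glynn 2025).

Simchi-Levi, Zheng and Zhu (2023), henceforth SZZ, quantified the conflict. Suppose that expected regret is of order $T^\alpha$ in the worst case and of order $f(T)=\omega(\ln T)$ on each instance. On a fixed instance, the best probability of regret above $x$ is then $\exp(-\Theta(f(T)))$ if $T$ is known and $\exp(-\Theta(f(x)))$ if it is not. In the worst case the exponent is further capped at order $x/T^{1-\alpha}$.

These results concern one family of requirements and large thresholds. They leave a constant factor open in the exponent, and the lower bounds are for two arms. We ask:

> *Which tail guarantees can one policy give on all instances, thresholds and horizons together? What are the exact exponents?*

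### 1.1. Our Contributions

1. **The achievable region.** We give a non-asymptotic criterion for an arbitrary system of tail requirements, over an arbitrary set of mean vectors (Theorems 1 and 3). For two arms it is explicit (Corollary 1). It determines every exponent larger than order $\ln\ln T$ up to a factor $1+o(1)$, and this range cannot be extended (Proposition 1). For $K$ arms the same accuracy holds arm by arm. For total regret, the criterion resolves exponents larger than order $\ln T$, up to a factor $1+\varepsilon$ in the threshold.

2. **Exact constants in the SZZ trade-off.** Suppose that each arm $k$ may contribute expected regret $b(T)\wedge f(T)/\Delta_k$, where $f$ is regularly varying with index $\beta$. The best tail of the total regret is $\exp(-(1+o(1))\Psi/(2\sigma^2))$, with $\Psi$ in Table 1 (Theorems 2 and 4). Here
$$C_k=\sum_{i:\theta_i>\theta_k}\frac{\theta_i^2}{\theta_k^2},\qquad c_\beta=\frac{(2+\beta)^{2+\beta}}{4\beta^\beta},\qquad c_0=1.$$

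| | known $T$ | unknown $T$ |
|---|---|---|
| instance-dependent, $x/T\to y$ | $f(T)\min_{k:\Delta_k>y}C_k$ | $f(x)\min_{k:\Delta_k>y}C_k\Delta_k^{-\beta}$ |
| worst-case | $\frac{4xb(T)}{T}\wedge f(T)$ | $\frac{4xb(T)}{T}\wedge c_\beta f(x)$ |

*Table 1. The quantity $\Psi$, under the conditions of Section 2.1. One policy attains a whole column.*

3. **Extensions.** For arbitrary reward laws, arm-wise tail control is equivalent to fixed-sample testing up to a polynomial factor (Proposition 2). With many arms, index policies match any gap-based tail guarantee on a grid of thresholds (Theorem 5).

### 1.2. Related Work

**Orders of regret tails.** Early results are due to Audibert et al. (2009) and Salomon and Audibert (2011). Simchi-Levi et al. (2022) obtained light tails with a bonus of order $1/n$, and SZZ combined it with a bonus of order $1/\sqrt n$. Lee and Oh (2026) analyze this combination for arbitrary parameters and remove extra logarithmic factors. Their worst-case trade-off is optimal up to constant factors. Section 4.2 uses the SZZ bonus, with the truncation at zero that also appears in Lee and Oh's algorithm.

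**Exact exponents.** Fan and Glynn (2025) find exact exponents for pull counts under optimized policies and under KL-UCB with enlarged exploration. Their sum over better arms is the origin of $C_k$, and the upper left entry of Table 1 is a close analogue of their formula. Panda and Agrawal (2026) treat nonparametric models. Gupta et al. (2026) find the optimal exponent of linear regret for two Gaussian arms under a slowly varying budget on pulls. These works fix a policy or an expectation budget and study thresholds far above the typical regret. We know of no earlier description of the whole region.

**Techniques.** Viewing rewards as fixed sequences is standard (Lattimore and Szepesvári 2020), and Simchowitz et al. (2017) use this view for lower bounds. Our block game adapts the batching idea of Komiyama et al. (2022) for best-arm identification. Our arm-wise rule is related in spirit to the minimum-divergence index of Honda and Takemura (2015).

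### 1.3. Organization and Notation

Section 2 gives the model. Sections 3 and 4 give lower and upper bounds, and Section 5 gives extensions. Proofs are in the appendices. We write $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$ and $[K]=\{1,\dots,K\}$.

## 2. The Setup

There are $K\ge2$ arms, with mean vector $\theta$ in a known set $\Theta\subseteq\mathbb R^K$. SZZ take $\Theta=[0,1]^K$. A subspace gives a linear bandit with a fixed finite action set.

The $j$th pull of arm $k$ returns $X_{k,j}$, and all rewards are independent. The noise $X_{k,j}-\theta_k$ has a law $\mathcal D_k$ whose moment generating function is at most $e^{\sigma^2u^2/2}$. We write $\mathbb P_{\theta,\mathcal D}$ for the resulting law, and $\mathbb P_\theta$ when the noise is $N(0,\sigma^2)$. Policies may use an independent random seed. A *fixed-time* policy knows the horizon $T\ge3$, and an *any-time* policy does not.

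Let $\Delta_k=\Delta_k(\theta)=\max_i\theta_i-\theta_k$, and let $n_{t,k}$ count the pulls of arm $k$ up to time $t$. The pseudo regret is $R_\theta(t)=\sum_k\Delta_kn_{t,k}$. Let $\hat\theta_k(j)$ be the average of the first $j$ rewards of arm $k$, with $\hat\theta_k(0)=0$. For $n\in\mathbb Z_{\ge0}^K$, put
$$|n|=\sum_kn_k,\qquad \|v\|_n=\sigma^{-1}\Big(\sum_kn_kv_k^2\Big)^{1/2}.$$

**Lemma 1.** *Let $M_k(t)=\max_{1\le j\le t}\sqrt j\,|\hat\theta_k(j)-\theta_k|$ and $W_t=\sigma^{-1}(\sum_kM_k(t)^2)^{1/2}$. For $y\ge0$,*
$$\mathbb P_{\theta,\mathcal D}(W_t\ge\rho_t+y)\le e^{-y^2/2},\qquad \rho_t=\sqrt K\big(4+\sqrt{8\ln\ln(et)}\big).$$

### 2.1. Tail Targets and Expectation Budgets

**1. Tail targets.** The *score* of a probability $p$ is $\mathsf s(p)=\sqrt{2\ln(1/p)}$. Targets are required scores. They take values in $[-\infty,\infty)$, and a nonpositive value requires nothing.

(a) An *arm target* is a family $z_{\theta,k}(m,t)$, for integers $m\ge0$ and $t\ge1$, that is non-increasing in $t$. A policy *meets* it if
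$$\mathbb P_{\theta,\mathcal D}(n_{t,k}>m)\le\exp\big(-z_{\theta,k}(m,t)_+^2/2\big)\quad\text{for all }\theta,\mathcal D,k,m,t.$$

(b) A *regret target* is a family $z_\theta(x,t)$, for $x\ge0$ and $t\in[T]$, that is non-decreasing in $x$ and non-increasing in $t$. A policy meets it if
$$\mathbb P_{\theta,\mathcal D}(R_\theta(t)\ge x)\le\exp\big(-z_\theta(x,t)_+^2/2\big)\quad\text{for all }\theta,\mathcal D,x,t.$$

The monotonicity conditions mirror those of the probabilities. A known horizon corresponds to a target that is constant for $t\le T$ and $-\infty$ afterwards. For two arms, regret is a multiple of the worse arm's count, so arm targets already describe the regret distribution.

**2. Expectation budgets.** Whenever budgets are discussed, $\Theta=[0,1]^K$ and $K,\sigma$ are fixed. The functions $b,f$ are positive and non-decreasing, and $b(t)/t$ and $f(t)/t$ are non-increasing. We assume
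$$\sqrt{t\ln t}=o(b(t)),\quad b(t)=o(t),\quad \ln t=o(f(t)),\quad f(t)=o(b(t)).$$
We also assume that $f(ct)/f(t)\to c^\beta$ for all $c>0$, where $\beta\in[0,1)$.

A policy is *within budget* if, for all large $T$,
$$\Delta_k\,\mathbb E_{\theta,\mathcal D}[n_{T,k}]\le b(T)\wedge\frac{f(T)}{\Delta_k}\quad\text{for all }\theta,\mathcal D\text{ and suboptimal }k.\tag{1}$$
For two arms this is exactly a bound on expected regret. We consider thresholds $x=x(T)$ in two scenarios.

(a) *Worst-case:* $x/b(T)\to\infty$ and $x/T\to0$. Put $p_T=\sup_{\theta,\mathcal D}\mathbb P_{\theta,\mathcal D}(R_\theta(T)>x)$.

(b) *Instance-dependent:* $\theta\in(0,1]^K$ is fixed, $x/f(T)\to\infty$, and $x/T\to y\in[0,\max_k\Delta_k)$, where $y$ is not a positive gap. Put $p_T=\sup_{\mathcal D}\mathbb P_{\theta,\mathcal D}(R_\theta(T)>x)$.

## 3. Tail Lower Bound: What No Policy Can Beat

For an arm target $z$, define
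$$g_k(n,\lambda)=\sup_{\theta\in\Theta}\big\{z_{\theta,k}(n_k,|n|+1)-\|\lambda-\theta\|_n\big\},\qquad V(z)=\sup_{n\in\mathbb Z_{\ge0}^K,\ \lambda\in\mathbb R^K}\ \min_k g_k(n,\lambda).$$
Think of $n$ as the current counts and $\lambda$ as the empirical means. Then $g_k>0$ says that some instance close to the data forbids another pull of arm $k$. So $V(z)\le0$ says that the arms are never all forbidden together. This condition involves no policy and no sampling order.

For a regret target we use a game. Fix $\varepsilon\in(0,1]$, and set $N_0=0$ and $N_i=\lfloor(1+\varepsilon)(N_{i-1}+1)\rfloor$. Block $i$ of an arm consists of its pulls $N_{i-1}+1,\dots,N_i$. Let $L=\lceil\ln T/\ln(1+\varepsilon)\rceil$. Since $N_L+1>(1+\varepsilon)^L$, we have $N_L\ge T$.

In round $\ell$ the player opens the next block of an arm $k_\ell$, whose size we call $w_\ell$. Nature then announces $\mu_\ell\in\mathbb R$. Play stops once $\sum_{i\le\ell}w_i\ge T$, which takes at most $KL$ rounds. Put
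$$t_\ell=1+\sum_{i<\ell}w_i,\qquad x_\ell(\theta)=\sum_{i\le\ell}w_i\Delta_{k_i}(\theta),\qquad D_\ell(\theta)^2=\sigma^{-2}\sum_{i<\ell}w_i(\mu_i-\theta_{k_i})^2.$$
The player pays
$$\max_\ell\ \sup_{\theta\in\Theta}\big\{z_\theta(x_\ell(\theta),t_\ell)-D_\ell(\theta)\big\}.$$
Let $\Gamma_\varepsilon(z)$ be the value $\min_{k_1}\sup_{\mu_1}\min_{k_2}\sup_{\mu_2}\cdots$ of this deterministic game.

**Theorem 1.** *The following hold even if the guarantees are required only for Gaussian noise.*

1. *(Arm-wise tails.) If some policy meets an arm target $z$, then $V(z)\le\sqrt{2\ln K}$.*
2. *(Total regret.) If some policy meets the regret target $(x,t)\mapsto z_\theta((1+\varepsilon)x,t)$, then $\Gamma_\varepsilon(z)\le\sqrt{2KL\ln K}$.*

For part 1, we give the policy $n_k$ rewards of each arm and record the first arm for which it asks for more. This turns the policy into a fixed-sample test. A standard consequence of Hölder's inequality then preserves the leading constant.

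**Lemma 2.** *Let $P,Q$ be laws of finitely many independent Gaussians with variance $\sigma^2$, together with an independent seed whose law is common to both. If their mean vectors are at Euclidean distance $\sigma D$, then $\mathsf s(P(A))\le\mathsf s(Q(A))+D$ for every event $A$.*

An expectation budget implies only a weak tail bound near the mean, so we treat budgets separately.

**Theorem 2.** *In each case of Table 1, every policy within budget satisfies*
$$p_T\ge\exp\big(-(1+o(1))\Psi/(2\sigma^2)\big).$$
*For the worst-case row, it suffices that (1) holds after summing over suboptimal arms.*

## 4. Tail Upper Bound: What One Policy Delivers

### 4.1. The Design for General Targets

For an arm target, use the following rule. At counts $n$, with $\hat\theta=(\hat\theta_k(n_k))_k$,
$$\text{pull an arm that minimizes }g_k(n,\hat\theta).\tag{2}$$
For a regret target, play the block game optimally. Pull each opened block in full, and take its average reward as nature's announcement.

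**Theorem 3.** *Let $v\in\mathbb R$.*

1. *(Arm-wise tails.) If $V(z)\le v$, then rule (2) meets the target $z_{\theta,k}(m,t)-v-\rho_t$.*
2. *(Total regret.) If $\Gamma_\varepsilon(z)\le v$, then the block policy meets the target $z_\theta(x,t)-v-\sqrt{KL}$.*

Hence, if any policy meets an arm target, rule (2) meets it up to $\sqrt{2\ln K}+\rho_t$ in the score. This holds for all instances, arms, thresholds and times together. Every exponent that is $\omega(K\ln\ln t)$ is preserved up to a factor $1-o(1)$.

**Corollary 1.** *Let $K=2$. Call $z$ separated if*
$$z_{\theta,1}(n_1,t)+z_{\theta',2}(n_2,t)\le\frac{\sqrt{n_1(\theta_1-\theta_1')^2+n_2(\theta_2-\theta_2')^2}}{\sigma},\qquad t=n_1+n_2+1,\tag{3}$$
*for all $\theta,\theta',n_1,n_2$ for which both terms on the left are positive.*

1. *If some policy meets $z$, then $z-\sqrt{2\ln2}$ is separated.*
2. *If $z$ is separated, then rule (2) meets $z-\rho_t$.*

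The loss $\rho_t$ has the right order in $t$.

**Proposition 1.** *Let $\Theta=[0,1]^2$. For all large $T$ there is a separated target $z$ with horizon $T$ such that no policy meets $z-\frac16\sqrt{\ln\ln T}$.*

The criterion also resolves thresholds comparable to the typical regret. In that range the near tail and the far tail compete, and the Pareto frontier is a one-parameter family.

**Corollary 2.** *Let $\Theta=[0,1]^2$ and $\Delta=|\theta_1-\theta_2|$. Suppose $F=F(T)$ satisfies $F/\ln\ln T\to\infty$ and $F/T\to0$, and let $\phi:(0,\infty)\to[0,\infty)$. There is a fixed-time policy with*
$$\sup_{\theta:\Delta>0,\ \mathcal D}\mathbb P_{\theta,\mathcal D}\Big(R_\theta(T)>\frac{yF}{\Delta}\Big)\le\exp\Big(-\frac{(\phi(y)^2-o(1))F}{2\sigma^2}\Big)\quad\text{for each }y>0$$
*if and only if, for some $a\ge0$,*
$$\phi(y)\le a\wedge(\sqrt y-a)_+\quad\text{for all }y>0.$$

### 4.2. The Design for Expectation Budgets

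Let $\gamma_t=(b(t)/\sqrt t)\wedge\sqrt{f(t)}$. Since $\gamma_t/\sqrt{\ln t}\to\infty$, we can choose a non-increasing sequence $\kappa_t\in(0,1/2]$ with $\kappa_t\to0$ and $\kappa_t\gamma_t/\sqrt{\ln t}\to\infty$. Set
$$r_t(n)=\frac{b(t)}n\wedge\sqrt{\frac{f(t)}n},\qquad \mathrm{rad}_t(n)=(1-\kappa_t)\,r_t(n).$$
Write $t^\circ=T$ in the fixed-time case and $t^\circ=t$ in the any-time case. Pull each arm once. At each later time $t$, proceed as follows.

1. *(Any-time case only.)* Compute
$$S_t=\max_k\ \max_{1\le i,j\le n_{t-1,k}}\frac{|\hat\theta_k(i)-\hat\theta_k(j)|}{i^{-1/2}+j^{-1/2}}.$$
If some arm has fewer than $q(S_t)=S_t^2\ln(1+S_t)$ pulls, pull it. Call such a pull *forced*.
2. Otherwise, pull an arm with the largest index $\hat\theta_k(n_{t-1,k})_++\mathrm{rad}_{t^\circ}(n_{t-1,k})$.

**Theorem 4.** *Both versions of this policy are within budget. In each case of Table 1, the corresponding version satisfies*
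$$p_T\le\exp\big(-(1-o(1))\Psi/(2\sigma^2)\big).$$

**Remarks.**

1. **Size of the gain.** The SZZ upper bounds give exponents of at most $f(T)/(2\sigma^2)$ and $f(x)/(2\sigma^2)$. The factors $C_k$ exceed one and are unbounded over instances, and $c_{1/2}\approx3.49$. The policy needs neither $\sigma$ nor $x$.

2. **The forced step.** With three or more arms, regret can build up first on a poor arm and later on a mediocre one. The mediocre arm's early and late averages must then disagree. The statistic $S_t$ detects this and triggers extra exploration, at negligible cost in expectation.

## 5. Generalization and Extensions

### 5.1. Arbitrary Reward Laws

Let $\nu$ range over any family of $K$-tuples of reward laws, and let $p_{\nu,k}(m,t)$ be non-decreasing in $t$. A *test* $\psi_n$ is a possibly randomized map from the first $n_k$ rewards of each arm $k$ to $[K]$.

**Proposition 2.** *If some policy satisfies $\mathbb P_\nu(n_{t,k}>m)\le p_{\nu,k}(m,t)$ for all $\nu,k,m,t$, then there are tests with*
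$$\mathbb P_\nu(\psi_n=k)\le p_{\nu,k}(n_k,|n|+1)\quad\text{for all }\nu,k,n.$$
*Conversely, such tests give a policy with $\mathbb P_\nu(n_{t,k}>m)\le t^{K-1}p_{\nu,k}(m,t)$.*

### 5.2. Implications for Index Policies

Let $\Theta=\mathbb R^K$. Let $G$ be a nonempty set of at most $K$ positive integers, all below $T/K$. A *$G$-index policy* has a bonus $u:G\to\mathbb R\cup\{\infty\}$. It pulls an arm maximizing $\hat\theta_k(m)+u(m)$, where $m$ is the largest element of $G$ not exceeding that arm's count. The index is $\infty$ if there is no such $m$.

**Theorem 5.** *For any policy, let $p(\Delta,m)$ be the supremum of $\mathbb P_\theta(n_{T,k}>m)$ over all $\theta,k$ with $\Delta_k(\theta)\ge\Delta$. Some $G$-index policy satisfies*
$$\mathbb P_{\theta,\mathcal D}(n_{T,k}>m)\le K\exp\Big(-\tfrac12\big(\mathsf s(p(\Delta_k,m))-\sqrt{2\ln K}\big)_+^2\Big)$$
*for all $\theta,\mathcal D$, all suboptimal $k$ and all $m\in G$.*

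Once $K$ is of order $\varepsilon^{-1}\ln T$, the set $G$ can be a geometric grid of ratio $1+\varepsilon$. For gap-based guarantees on counts below $T/K$, choosing a bonus is then essentially as powerful as choosing an arbitrary policy.

## 6. Conclusion

We have characterized the achievable regret tails with exact leading exponents and found the constants in the SZZ trade-off. Three limitations remain. For total regret with $K\ge3$, the general criterion is a game value rather than a closed formula. The policies of Section 4.1 use $\sigma$ and need not be computationally efficient. Finally, Table 1 does not cover $b(T)\asymp\sqrt T$ or $f\asymp b$, and its instance-dependent row uses a separate budget for each arm.

## Appendix A. Proofs for Sections 2 and 3

We use two published inequalities. First, for independent 1-sub-Gaussian variables $\xi_1,\dots,\xi_d$ and $y\ge0$ (Hsu et al. 2012),
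$$\mathbb P\Big(\sum_i\xi_i^2>d+\sqrt{2d}\,y+y^2\Big)\le e^{-y^2/2}.\tag{4}$$
Second, for any event $A$ determined by time $t$ (Garivier et al. 2019),
$$\mathbb P_\lambda(A)\ln\frac1{\mathbb P_\theta(A)}\le\ln2+\sum_i\mathbb E_\lambda[n_{t,i}]\frac{(\theta_i-\lambda_i)^2}{2\sigma^2}.\tag{5}$$

**Proof of Lemma 1.** We use the standard peeling argument. Put $v=y/\sqrt K$, $h=((v+2)/(v+1))^2$ and $\Lambda=\ln\ln(et)$. Since $\ln h\ge2/(v+2)$, the interval $[1,t]$ is covered by $J\le(1+v/2)\ln(et)$ intervals $[h^i,h^{i+1})$. Doob's maximal inequality on each interval gives
$$\mathbb P(M_k(t)\ge\sigma w)\le2Je^{-w^2/(2h)}.$$
So $M_k(t)^2/(\sigma^2h)$ is stochastically dominated by $2\ln(2J)+\chi^2_2$. The arms are independent. By (4) with $d=2K$, with probability at least $1-e^{-y^2/2}$,
$$\frac{W_t^2}{Kh}\le(2\ln2+v+2\Lambda)+(2+2v+v^2)<(v+2)^2+2\Lambda.$$
On this event,
$$\frac{W_t}{\sqrt K}<\frac{v+2}{v+1}\big(v+2+\sqrt{2\Lambda}\big)\le v+4+\sqrt{8\Lambda}.\qquad\square$$

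**Proof of Lemma 2.** The two laws are equivalent, so we may assume $0<D<a<\infty$, where $a=\mathsf s(P(A))$. For $r>1$ we have $\mathbb E_P[(dQ/dP)^r]=e^{r(r-1)D^2/2}$. Hölder's inequality gives
$$Q(A)\le P(A)^{1-1/r}e^{(r-1)D^2/2}.$$
Taking $r=a/D$ yields $Q(A)\le e^{-(a-D)^2/2}$. $\square$

**Proof of Theorem 1.**

**1. Arm-wise tails.** Extend a fixed-time policy arbitrarily beyond its horizon. Fix $n$ and $\lambda$, and let $t=|n|+1$. By time $t$, some arm $k$ has been chosen for the $(n_k+1)$th time. Let $A_k$ be the event that $k$ is the first such arm.

These events partition the sample space. They depend only on the seed and the rewards $X_{i,j}$ with $j\le n_i$. Choose $k$ with $\mathbb P_\lambda(A_k)\ge1/K$; this does not require $\lambda\in\Theta$. Since $A_k\subseteq\{n_{t,k}>n_k\}$, Lemma 2 gives, for every $\theta\in\Theta$,
$$z_{\theta,k}(n_k,t)\le\mathsf s(\mathbb P_\theta(A_k))\le\sqrt{2\ln K}+\|\lambda-\theta\|_n.$$
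Hence $g_k(n,\lambda)\le\sqrt{2\ln K}$.

**2. Total regret.** Take a real $v<\Gamma_\varepsilon(z)$. By backward induction, nature has a strategy $\mu_\ell=\mu(k_1,\dots,k_\ell)$ that makes the payment exceed $v$ for every complete sequence of arms.

Say that the policy opens a block when it makes the first pull in that block. Run the policy in an auxiliary environment where the $\ell$th opened block is filled with independent $N(\mu_\ell,\sigma^2)$ rewards. By time $T$ it has opened a complete sequence. There are at most $K^{KL}$ such sequences, so one has probability at least $K^{-KL}$. For that sequence, choose $\ell$ and $\theta$ with
$$z_\theta(x_\ell(\theta),t_\ell)>v+D_\ell(\theta).$$

Let $A$ be the event that the first $\ell$ opened blocks agree with this sequence. It depends only on the seed and on the contents of the sequence's first $\ell-1$ blocks. Its auxiliary probability therefore equals its probability when those blocks have the fixed means $\mu_1,\dots,\mu_{\ell-1}$. By Lemma 2,
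$$\mathsf s(\mathbb P_\theta(A))\le\sqrt{2KL\ln K}+D_\ell(\theta).$$

On $A$, the $\ell$th block is opened by time $t_\ell\le T$. An arm with $i\ge1$ opened blocks has at least $N_{i-1}+1\ge N_i/(1+\varepsilon)$ pulls. Thus $R_\theta(t_\ell)\ge x_\ell(\theta)/(1+\varepsilon)$ on $A$. The assumed guarantee gives $z_\theta(x_\ell(\theta),t_\ell)\le\mathsf s(\mathbb P_\theta(A))$. Hence $v<\sqrt{2KL\ln K}$. $\square$

**Proof of Theorem 2.** Fix a small $\eta>0$, which tends to zero at the end. Let $t^\circ$ be as in Section 4.2. For large $t\le T$, the budget at time $t^\circ$ bounds $\mathbb E[n_{t,i}]$.

**1. Worst-case scenario.** Take $d,\delta>0$ with $d+\delta\le1$. Let $\lambda=(d,0,\dots,0)$ and $t=\lceil(1+\eta)x/\delta\rceil$. Both choices below have $t\le T$ for large $T$. Even under the summed budget, some arm $i\ne1$ satisfies
$$\mathbb E_\lambda[n_{t,i}]\le\frac{b(t^\circ)}d\wedge\frac{f(t^\circ)}{d^2}.$$
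Obtain $\theta$ from $\lambda$ by raising arm $i$ to $d+\delta$. On $A=\{n_{t,i}<\eta x/\delta\}$ we have $R_\theta(T)>x$.

First take $d=\delta=(1+\eta)x/T$. Since $b(T)=o(x)$, Markov's inequality gives $\mathbb P_\lambda(A)\to1$. Then (5) gives
$$2\sigma^2\ln(1/p_T)\le(1+\eta+o(1))\,4xb(T)/T.$$

Next fix $\delta\in(0,1)$ and take $d=1-\delta$. Again $\mathbb P_\lambda(A)\to1$, and (5) gives
$$2\sigma^2\ln(1/p_T)\le(1+o(1))\,f(t^\circ)/(1-\delta)^2.$$
For known $T$, let $\delta\to0$. For unknown $T$, use $f(t)\sim((1+\eta)/\delta)^\beta f(x)$ and $\inf_\delta\delta^{-\beta}(1-\delta)^{-2}=c_\beta$. For $\beta>0$ the minimizer is $\delta=\beta/(2+\beta)$.

**2. Instance-dependent scenario.** Fix $k$ with $\Delta_k>y$. Obtain $\lambda$ from $\theta$ by replacing every mean above $\theta_k$ with $0$. Let $t=\lceil(1+\eta)x/\Delta_k\rceil$, which is at most $T$ for small $\eta$ and large $T$.

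Under $\lambda$, the optimal arms are those with $\theta_i=\theta_k$. The others receive $O(f(T))=o(x)$ pulls in expectation. So $A=\{R_\theta(t)>x\}$ has $\mathbb P_\lambda(A)\to1$. Each altered arm has gap $\theta_k$ under $\lambda$, so (5) gives
$$2\sigma^2\ln(1/p_T)\le(1+o(1))\,C_kf(t^\circ).$$
Use regular variation when $t^\circ=t$, and minimize over $k$. $\square$

## Appendix B. Proofs for Section 4

**Proof of Theorem 3.** Each $g_k(n,\cdot)$ is Lipschitz or identically infinite. The same holds for each continuation value of the game, as a function of past announcements. So both policies are measurable when ties go to the smallest label.

**1. Arm-wise tails.** Suppose $n_{t,k}>m$. At some time $s\le t$, arm $k$ was chosen at counts $n$ with $n_k=m$ and $|n|+1=s$. Then $g_k(n,\hat\theta)\le v$. For the true $\theta$,
$$z_{\theta,k}(m,t)\le z_{\theta,k}(m,s)\le v+\|\hat\theta-\theta\|_n\le v+W_t.$$
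Apply Lemma 1.

**2. Total regret.** Optimal play keeps the payment at most $v$ for all announcements. Suppose $R_\theta(t)\ge x$, where time $t$ lies in the $\ell$th opened block. Then $x_\ell(\theta)\ge x$ and $t_\ell\le t$, so $D_\ell(\theta)\ge z_\theta(x,t)-v$.

For each of the first $L$ blocks of each arm, sum the noise in the block and divide by $\sigma$ times the square root of its size. This gives $KL$ independent 1-sub-Gaussian variables, and $D_\ell(\theta)^2$ is at most the sum of their squares. For $y>0$, (4) shows that this sum reaches $(\sqrt{KL}+y)^2$ with probability at most $e^{-y^2/2}$. $\square$

**Proof of Corollary 1.** Write $z_1,z_2$ for the two terms on the left of (3). We have $V(z)>0$ exactly when some $n,\theta,\theta',\lambda$ satisfy $\|\lambda-\theta\|_n<z_1$ and $\|\lambda-\theta'\|_n<z_2$.

Such a $\lambda$ exists exactly when $z_1,z_2>0$ and $z_1+z_2>\|\theta-\theta'\|_n$. One direction is the triangle inequality. For the other, take $\lambda$ on the segment from $\theta$ to $\theta'$. So $z$ is separated if and only if $V(z)\le0$. Now use $V(z-c)=V(z)-c$ and Theorems 1 and 3. $\square$

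**Proof of Proposition 1.** Let $a=\frac13\sqrt{\ln\ln T}$. Let $m_0<\dots<m_J$ be the powers of $64$ in $[\sqrt T,T/4]$, so that $J=\Theta(\ln T)$. Put
$$\theta^i=\big(\tfrac12-2a\sigma/\sqrt{m_i},\ \tfrac12\big),\qquad\theta'=\big(\tfrac12+\sigma/\sqrt T,\ \tfrac12\big).$$
For $t\le T$, set $z_{\theta^i,1}(m,t)=a$ when $m\ge m_i$, and $z_{\theta',2}(m,t)=a$ when $m\ge T/2$. All other values are $-\infty$. The target is separated, because $\|\theta^i-\theta'\|_n\ge2a$ when $n_1\ge m_i$.

Suppose a policy meets $z-a/2$. The event $A_i=\{n_{T,1}\le m_i\}$ involves only the first $m_i$ rewards of arm 1, the rewards of arm 2 and the seed. The guarantees give $\mathbb P_{\theta^i}(A_i)\ge1-e^{-a^2/8}$ and $\mathsf s(\mathbb P_{\theta'}(A_i))\ge a/2$. By Lemma 2,
$$\mathsf s(\mathbb P_{\theta^i}(A_{i-1}))\ge a/2-(a/4+1).$$
So for large $T$, each $B_i=A_i\setminus A_{i-1}$ has $\mathbb P_{\theta^i}(B_i)\ge1/2$. By Lemma 2 again,
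$$\mathsf s(\mathbb P_{\theta'}(B_i))\le\sqrt{2\ln2}+2a+1\le3a.$$
Thus $J$ disjoint events each have probability at least $(\ln T)^{-1/2}$ under $\theta'$. This is impossible for large $T$. $\square$

**Proof of Corollary 2.** *Necessity.* Assume $\phi\not\equiv0$, and take $y,y'$ with $\phi(y),\phi(y')>0$. For small $\delta>0$, let
$$\theta=(0,\tfrac12),\quad\theta'=(\tfrac12+\delta,\tfrac12),\quad n=\big(\lceil4yF\rceil,\lceil y'F/\delta^2\rceil\big).$$
For large $T$ we have $|n|<T$. Apply part 1 of Corollary 1, divide by $\sqrt F/\sigma$, and let $T\to\infty$. This gives $\phi(y)+\phi(y')\le(1+2\delta)\sqrt y$. Let $\delta\to0$ and take $a=\sup\phi$.

*Sufficiency.* For $t\le T$, define $z$ by
$$\sigma z_{\theta,k}(m,t)=a\sqrt F\wedge\big(\Delta_k\sqrt m-a\sqrt F\big).$$
If the two terms $z_1,z_2$ in (3) are positive, then both $\Delta_1(\theta)\sqrt{n_1}$ and $\Delta_2(\theta')\sqrt{n_2}$ are at least $\sigma(z_1+z_2)$. Therefore
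$$\sigma(z_1+z_2)\big(n_1^{-1/2}+n_2^{-1/2}\big)\le\Delta_1(\theta)+\Delta_2(\theta')\le\sum_{k=1}^2|\theta_k-\theta_k'|\le\sigma\|\theta-\theta'\|_n\big(n_1^{-1/2}+n_2^{-1/2}\big).$$
So $z$ is separated. Apply part 2 of Corollary 1 with $m=\lfloor yF/\Delta^2\rfloor$, using $\Delta^2m\ge yF-1$ and $\rho_T=o(\sqrt F)$. $\square$

**Proof of Theorem 4.** Write $M_k=M_k(T)$ and $n_k=n_{T,k}$. The triangle inequality gives $S_t\le\max_kM_k$ for $t\le T$.

**1. The budget.** Call time $t$ *typical* if $|\hat\theta_i(j)-\theta_i|\le\sigma\sqrt{6\ln t^\circ/j}$ for all $i$ and all $1\le j\le t^\circ$. This fails with probability at most $2K/(t^\circ)^2$. So the expected number of atypical times is at most $4K$.

For $j\le t^\circ$ we have $r_{t^\circ}(j)\ge\gamma_{t^\circ}/\sqrt j$. Once $t^\circ$ exceeds a constant, all deviations at a typical time are therefore at most $\frac12\kappa_{t^\circ}r_{t^\circ}(j)$. An optimal arm then has index at least $\max_i\theta_i$. So an index pull of arm $k$ at count $j$ requires $\Delta_k\le(1-\kappa_T/2)r_T(j)$. This implies
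$$j\le(1-\kappa_T/2)N,\qquad N=\frac{b(T)}{\Delta_k}\wedge\frac{f(T)}{\Delta_k^2}.$$

Arm $k$ has at most $1+q(\sigma W_T)\le1+(\sigma W_T)^3$ forced pulls. By Lemma 1,
$$\mathbb E[n_k]\le(1-\kappa_T/2)N+O\big((\ln\ln T)^{3/2}\big),$$
uniformly in $\theta$ and $\mathcal D$. For large $T$ we have $\kappa_TN\ge\kappa_Tf(T)=\omega(\ln T)$. This proves (1).

**2. Reduction to a pathwise claim.** In all four cases, $\Psi/\ln\ln T\to\infty$. Indeed, $x\ge\ln T$ and $f(x)=\omega(\ln x)$, and in the worst case $xb(T)/T=\omega(\ln T)$.

Fix $\zeta\in(0,1)$ and let $\mathcal G=\{\sum_kM_k^2\le(1-\zeta)\Psi\}$. By Lemma 1,
$$\mathbb P(\mathcal G^c)\le\exp\big(-(1-\zeta-o(1))\Psi/(2\sigma^2)\big).$$
It suffices to show that $R_\theta(T)\le x$ on $\mathcal G$ for large $T$. Suppose instead that $\mathcal G$ holds and $R_\theta(T)>x$. All $o(1)$ terms below are deterministic, and in the worst-case scenario they are uniform in $\theta$.

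Fix a small $\eta<\zeta/(3K)$. Call arm $k$ *heavy* if $n_k\Delta_k\ge\eta x$. The heavy arms contribute regret $H\ge(1-K\eta)x$. Let $t_k$ be the time of the last pull of a heavy arm $k$, so that $t_k\ge n_k\ge\eta x$.

This pull is not forced. Indeed, in the any-time case $q(S_t)=O(f(x)\ln f(x))=o(x)$, because $\beta<1$. Hence
$$\text{at time }t_k\text{ every index is at most }\theta_k+e_k,\qquad e_k=\sqrt{\frac{\Psi}{n_k-1}}+r_T(n_k-1).\tag{6}$$

We also need the cost of a low index. Suppose that at time $t>K$, arm $i$ has count $n$ and index at most $\theta_i-\delta$, where $\delta>0$. Put $d=\mathrm{rad}_{t^\circ}(n)$. Truncation at zero gives $0<d\le\theta_i-\delta$. Also $M_i^2\ge n(d+\delta)^2$.

If the bonus is on its $1/n$ branch, use $(d+\delta)^2\ge4d\delta$. Otherwise use $(d+\delta)/d\ge\theta_i/(\theta_i-\delta)$. In either case,
$$M_i^2\ge(1-\kappa_{t^\circ})^2\Big(4\delta b(t^\circ)\wedge\frac{f(t^\circ)\,\theta_i^2}{(\theta_i-\delta)^2}\Big).\tag{7}$$

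**3. Worst-case scenario.** For a heavy arm, $(n_k-1)e_k\le2\sqrt{xb(T)}+b(T)=o(x)$. So $e_k\le\eta\Delta_k$ for large $T$.

Label an optimal arm $0$, and label the heavy arms $1,\dots,J$ in non-increasing order of mean. Put
$$\tau_j=\sum_{l=j}^Jn_l,\qquad\delta_j=\theta_{j-1}-\theta_j-\eta\Delta_j,\qquad x_j=\delta_j\tau_j.$$
Summation by parts gives $\sum_j(\theta_{j-1}-\theta_j)\tau_j=H$. Also $\Delta_j\tau_j\le H$ for each $j$. Hence $\sum_jx_j\ge(1-2K\eta)x$. Keep only those $j$ with $x_j\ge\eta x$. The kept terms sum to at least $(1-3K\eta)x$.

For a kept $j$, some $l\ge j$ has $t_l\ge\tau_j$. By (6), the index of arm $j-1$ at that time is at most
$$\theta_l+\eta\Delta_l\le\theta_j+\eta\Delta_j=\theta_{j-1}-\delta_j.$$
Apply (7). Its first term is at least $4x_jb(\tau_j)/\tau_j\ge4x_jb(T)/T$. For known $T$, its second term is at least $f(T)$. For unknown $T$, since $\theta_{j-1}\le1$, the second term is at least
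$$\frac{f(x_j/\delta_j)}{(1-\delta_j)^2}\ge(1-o(1))\,c_\beta f(x_j).$$

To justify the last step for $\beta>0$, fix $\delta_0\in(0,1)$ with $\delta_0^{-\beta}\ge c_\beta$. The monotone functions $\delta\mapsto f(u/\delta)/f(u)$ converge to $\delta^{-\beta}$ uniformly on $[\delta_0,1]$. For $\delta<\delta_0$, use $f(u/\delta)\ge f(u/\delta_0)$. For $\beta=0$, monotonicity alone suffices.

Now view $\Psi$ as a function of the threshold. We have shown $M_{j-1}^2\ge(1-o(1))\Psi(x_j)$ for each kept $j$. Since $\Psi(u)$ is non-decreasing and $\Psi(u)/u$ is non-increasing, $\Psi(x_j)\ge(1\wedge x_j/x)\Psi(x)$. Summing over the kept $j$ gives
$$\sum_kM_k^2\ge(1-3K\eta-o(1))\Psi(x),$$
which contradicts $\mathcal G$.

**4. Instance-dependent scenario.** Now $e_k=O(\sqrt{f(T)/x})=o(1)$ for each heavy arm $k$. Apply (6) and (7) to every arm $i$ with $\theta_i>\theta_k$, taking $\delta=\theta_i-\theta_k-e_k$. Since $f=o(b)$,
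$$\sum_iM_i^2\ge(1-o(1))\,C_kf(t_k^\circ)\quad\text{for every heavy }k.\tag{8}$$

The largest gap among heavy arms is at least $H/T\ge(1-K\eta)x/T$. Because $y$ is not a positive gap, this gap exceeds $y$ when $\eta$ is small and $T$ is large. For known $T$, (8) now contradicts $\mathcal G$.

For unknown $T$, suppose first that all heavy arms have the same mean. The one pulled last has $t_k\ge(1-K\eta)x/\Delta_k$. Then (8) gives $\sum_iM_i^2\ge(1-K\eta-o(1))\Psi$, again a contradiction.

Otherwise there are heavy arms $k,l$ with $d=\theta_k-\theta_l>0$. Let $j$ be the count of arm $k$ at time $t_l$. By (6), its index is then at most $\theta_k-d/2\le1$. This has two consequences for large $T$:

- $\mathrm{rad}_{t_l}(j)\le1$, so $j\ge f(t_l)/4\ge\eta f(x)/4$.
- $\hat\theta_k(j)\le\theta_k-d/2$, so $j\le4\Psi/d^2=o(x)$.

In particular, $j<n_k-1$. On $\mathcal G$ we also have $\hat\theta_k(n_k-1)\ge\theta_k-d/4$. Hence $S_{t_k}\ge d\sqrt j/8$.

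The pull at time $t_k$ is not forced, so an optimal arm already has at least $q(d\sqrt j/8)=\omega(f(x))$ pulls. By (6), its empirical mean is at most $\theta_k+o(1)$, while $\Delta_k>0$. Its value of $M_i^2$ is therefore $\omega(f(x))$. This contradicts $\mathcal G$, since $\Psi=O(f(x))$. $\square$

## Appendix C. Proofs for Section 5

**Proof of Proposition 2.** Given a policy, set $\psi_n=k$ on the event $A_k$ from the proof of Theorem 1.

Given tests, pull arm $\psi_n$ whenever the counts are $n$. If $n_{t,k}>m$, then $\psi_n=k$ for some $n$ with $n_k=m$ and $|n|<t$. There are at most $t^{K-1}$ such vectors, so a union bound completes the proof. $\square$

**Proof of Theorem 5.** Some arm is always pulled at least $T/K$ times, and Gaussian laws are equivalent. So $p(\Delta,m)>0$ for $m\in G$. For $\Delta>0$ put $z(\Delta,m)=\mathsf s(p(\Delta,m))-\sqrt{2\ln K}$, which is non-decreasing in $\Delta$.

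Consider the arm target equal to $z(\Delta_k(\theta),m)$ for suboptimal $k$, $m\in G$ and $t\le T$, and to $-\infty$ elsewhere. By Theorem 1, it has $V\le0$.

Let $G'$ be the set of $m\in G$ with $z(\Delta,m)>0$ for some $\Delta$. For $m,m'\in G'$, define the weight
$$c(m,m')=\sup\Big\{\sigma z(\Delta,m)\sqrt{1/m+1/m'}-\Delta:\ z(\Delta,m)>0\Big\}\in(-\infty,\infty].$$

We claim that every closed walk $m_1,\dots,m_\ell,m_1$ in $G'$ with $2\le\ell\le K$ has total weight at most zero. Otherwise, we can choose reals $\lambda_1,\dots,\lambda_\ell$ with $\lambda_i-\lambda_{i+1}<c(m_i,m_{i+1})$, reading indices cyclically. Give arm $i\le\ell$ the count $n_i=m_i$ and the successor $i+1$. Give every other arm the same count, value and successor as arm 1. Then $|n|<T$.

For each arm $k$ with successor $j$, some $\Delta$ satisfies $z(\Delta,n_k)>0$ and
$$\frac{(\Delta+\lambda_k-\lambda_j)_+}{\sigma\sqrt{1/n_k+1/n_j}}<z(\Delta,n_k).$$
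The left side is the $\|\cdot\|_n$-distance from $\lambda$ to the half-space $\{\theta:\theta_j-\theta_k\ge\Delta\}$. So $g_k(n,\lambda)>0$ for every $k$, which contradicts $V\le0$.

Thus all weights are finite and, since $|G'|\le K$, no cycle has positive weight. Following Rockafellar's (1966) construction of a potential, let $u(m')$ be the largest weight of a possibly empty walk ending at $m'\in G'$. Then $u(m')-u(m)\ge c(m,m')$. Put $u=\infty$ on $G\setminus G'$.

Run the index policy with this bonus, and let $*$ denote an optimal arm. We may assume $z(\Delta_k,m)>0$. If $n_{T,k}>m$, then arm $k$ was chosen at count $m$ with a finite index. At that time, the index of arm $*$ used some $m'\in G'$, and
$$\hat\theta_k(m)-\hat\theta_*(m')+\Delta_k\ge c(m,m')+\Delta_k\ge\sigma z(\Delta_k,m)\sqrt{1/m+1/m'}.$$
For fixed $m'$, the left side is centered and sub-Gaussian with variance proxy $\sigma^2(1/m+1/m')$. So this event has probability at most $e^{-z(\Delta_k,m)^2/2}$. Summing over the at most $K$ values of $m'$ proves the theorem. $\square$
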